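# The Distance Bound on Strong Structural Controllability Is Exact for Almost All Networks with a Fixed Number of Leaders

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much of an undirected consensus network its leaders are guaranteed to control when the coupling weights are positive but unknown. The distances to the leaders are known to give a lower bound $\delta$ on the rank of the controllability matrix. Our main result is that this bound is typically the exact answer. Fix the number $m$ of leaders, and take an Erdős–Rényi graph on $n$ nodes with edge probability $p=1/2$ or $p=n^{\alpha-1}$, where $0<\alpha<1$ is fixed. With high probability, the smallest rank over all positive weights equals $\delta$. When $m$ may grow, the smallest rank is with high probability at most $\delta+m$ if $m\log^3 n\le np\le n/2$, and it is $(1+o(1))\delta$ if $1024\,m\log n\le np=n^{o(1)}$. For $p=1/2$, exactness has a sharp threshold at $\log_2 n$ leaders within the range $m=n^{o(1)}$. Below the threshold, the bound is attained by weights that are all $1+o(1)$.

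## I. Introduction

Many networks of agents run a nearest-neighbor averaging rule and are steered from outside through a few leaders. The interaction graph of such a network is usually better known than the strengths of the interactions. One would therefore like to read from the graph how many dimensions of the state can be controlled whatever the weights are. This number, denoted by $\gamma$, is called the dimension of the strong structurally controllable subspace.

Equitable partitions were used in [3], [4] to bound the rank of the controllability matrix from above, and in [9] to bound $\gamma$. A lower bound for one leader was obtained from the distance partition in [5]. Yazıcıoğlu, Abbas and Egerstedt [1] found a distance-based lower bound $\delta$ for any number of leaders. They showed in [2] that it holds for all positive weights and that it is attained on certain paths and cycles. Its computation was studied in [8]. In [7] it was combined with zero forcing [6], and the resulting bounds were compared numerically on random graphs. These comparisons do not show how far the bounds are from $\gamma$, and the survey [10] lists tighter bounds as an open direction. A large gap may seem likely, since the adjacency matrix of a dense random graph is controllable from any single node with high probability [11], whereas $\delta$ remains bounded.

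In this paper we show that there is typically no gap. For a fixed number $m$ of leaders, almost every graph satisfies $\gamma=\delta=2m+1$. A random graph of average degree $n^\alpha$, with $0<\alpha<1$ fixed, satisfies $\gamma=\delta=m(\lfloor1/\alpha\rfloor+1)+1$ with high probability. On these networks, no bound that is valid for all positive weights can improve on that of [1]. We also treat growing numbers of leaders, and we obtain asymptotic equality for average degrees $n^{o(1)}$ down to $1024\,m\log n$.

The main difficulty is to construct weights of low rank that are positive on every edge. We first weight a layered spanning subgraph, and then switch on the remaining edges without raising the rank. Adding edges by a transversality argument is an idea from inverse eigenvalue problems [12]–[14]. What is new here is a combinatorial condition that gives transversality for all leaders at once and respects the signs of the weights.

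Section II describes the model and the distance bound. Section III proves a deterministic upper bound, which Section IV applies to random graphs. Section V treats nearly equal weights and the threshold in the number of leaders. Section VI concludes.

## II. Preliminaries

Let $\mathcal G=(V,E)$ be a connected undirected graph on $V=\{1,\dots,n\}$, with leaders $1,\dots,m$. The other nodes are followers. Write $e_v$ for the unit vector of node $v$, and put $b_f=e_u-e_v$ for an edge $f=\{u,v\}$, with either orientation. For weights $w\in\mathbb R^E$, the dynamics are
$$\dot x=-L_wx+Bu,\qquad L_w=\sum_{f\in E}w_fb_fb_f^T,\qquad B=[\,e_1\ \cdots\ e_m\,].$$
The controllability matrix is $\Gamma_w=[\,B\ \ {-L_w}B\ \cdots\ (-L_w)^{n-1}B\,]$. Its range is the smallest $L_w$-invariant subspace containing $e_1,\dots,e_m$. We study
$$\gamma=\min\{\operatorname{rank}\Gamma_w:\ w_f>0\text{ for all }f\in E\}.$$

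The distance bound uses sequences of nodes $v_1,v_2,\dots$ that obey the following rule from [1].

*Rule:* For each $i$ there is a leader $k_i$ such that
$$\operatorname{dist}(v_j,k_i)>\operatorname{dist}(v_i,k_i)\quad\text{for all }j>i.\tag{1}$$

Let $\delta$ be the greatest length of such a sequence. It is denoted by $|D^*|$ in [1].

**Theorem 2.1** ([1]; [2, Theorem 3.2]). *Every connected network satisfies $\delta\le\gamma$.*

In the random graph $G(n,p)$, each pair of nodes is an edge independently with probability $p$. We put $d=np$. The leaders are fixed before the graph is drawn, and $p$ and $m$ may depend on $n$. An event holds *with high probability* (whp) if its probability tends to one as $n\to\infty$. Logarithms are natural unless a base is shown. We use the Chernoff bounds for a binomial variable $Z$ with mean at most $M$:
$$\Pr(Z\le \mathbb EZ-t)\le e^{-t^2/(2M)},\qquad \Pr(Z\ge(1+\eta)M)\le e^{-\eta^2M/3}\quad(0<\eta\le1).$$

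## III. Controllability of Layered Networks

In this section we prove an upper bound on $\gamma$. Equitable partitions of the whole network are not enough for our purpose. If the weights are positive and the leaders are singleton cells, then each ball around a leader is a union of cells, by induction on its radius. For fixed $m$, such a partition of $G(n,1/2)$ therefore has at least $2^m+m$ cells whp, while we are aiming for $2m+1$. We use equitable partitions of subgraphs instead.

**Definition** (Tower). A *tower* $T$ of height $h$ rooted at a leader $k$ consists of disjoint nonempty node sets $V^h=\{k\},V^{h-1},\dots,V^0$, called levels, and numbers $a_f\ge0$ on the edges between consecutive levels. For $1\le i\le h$, the numbers on the edges between $V^i$ and $V^{i-1}$ must sum to $1$ at each node of $V^{i-1}$, and to $|V^{i-1}|/|V^i|$ at each node of $V^i$. The edges with $a_f>0$ are the *tower edges*. The tower is a *tree* if each non-root node has exactly one tower edge to the level above. The nodes of $V^0$ are then its *leaves*.

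For example, a rooted tree in which nodes of equal depth have equally many children is a tower, with $a_f=1$ on its edges.

Given $\theta_1,\dots,\theta_h>0$, assign weight $\theta_ia_f$ to each tower edge between $V^i$ and $V^{i-1}$. Let $L$ be the resulting Laplacian on $\mathbb R^T$. The space $U$ of vectors that are constant on each level is $L$-invariant. For $u\in V^i$,
$$[L^te_k]_u=\begin{cases}0,&t<h-i,\\ (-1)^{h-i}\theta_{i+1}\cdots\theta_h,&t=h-i.\end{cases}\tag{2}$$
Hence $e_k,Le_k,\dots,L^he_k$ is a basis of $U$.

Let $P(z)=\sum_s\pi_sz^s$ be the characteristic polynomial of $L$ on $U$. It is monic of degree $h+1$, and it satisfies $P(L)e_k=0$ and $P(0)=0$. Define the vector polynomial
$$q(z)=\sum_{s,t\ge0}\pi_{s+t+1}z^sL^te_k,\qquad\text{so that}\qquad (zI-L)q(z)=P(z)e_k.\tag{3}$$
Its entries on $V^i$ all equal one polynomial $q_i(z)$, which has degree exactly $i$ by (2).

**Proposition 3.1.** *The numbers $\theta_i>0$ can be chosen so that $\mathbb R^T$ is spanned by $U$ and the vectors*
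$$(q_i-q_{i-1})(L)\,b_f,\tag{4}$$
*where $1\le i\le h$ and $f$ is a tower edge between $V^i$ and $V^{i-1}$.*

*Proof.* We use induction on $h$, the case $h=0$ being trivial. By (3), $Lq(0)=0$. The tower is connected, so $q(0)$ is a constant vector. Hence $g_i=(q_i-q_{i-1})/z$ is a polynomial of degree $i-1$. Its coefficients are polynomials in $\theta$.

Delete $V^0$ to obtain a tower $T'$, keeping the labels of the other levels, and mark its associated objects by primes. Choose $\theta_2,\dots,\theta_h$ for $T'$ by induction. At $\theta_1=0$ we have $L=L'\oplus0$ and $P=zP'$. By (3), $q_i=zq_i'$ for $i\ge1$, and so $g_i=q_i'-q_{i-1}'$ for $i\ge2$.

Thus, at $\theta_1=0$, the space $U'\subset U$ and the vectors $g_i(L)b_f$ with $i\ge2$ span $\mathbb R^{T'}$. Adding the vectors $b_f$ of the tower edges between $V^1$ and $V^0$ gives a spanning set of $\mathbb R^T$. By continuity, it still spans for small $\theta_1>0$. For such $\theta_1$, the polynomial $g_1$ is a nonzero constant, so $U$ and all the vectors $g_i(L)b_f$ span $\mathbb R^T$.

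Now apply $L$. Then $LU\subset U$ and the vectors (4) span the range of $L$, which is $\mathbf 1^\perp$. Since $\mathbf 1\in U$, the claim follows. ∎

To couple different towers we need a strict form of Hall's condition.

**Definition** (Well-joined graph). A bipartite graph with nonempty parts $X,Y$ is *well joined* if there is an edge between any nonempty sets $X'\subseteq X$ and $Y'\subseteq Y$ with
$$|X'|/|X|+|Y'|/|Y|\ge1.$$

**Proposition 3.2.** *A well-joined graph has the following properties.*

*(i) There are nonnegative numbers on its edges that sum to $1$ at each node of $X$ and to $|X|/|Y|$ at each node of $Y$.*

*(ii) Suppose that $\varphi:X\to\mathbb R$ and $\psi:Y\to\mathbb R$ each sum to zero, and that $\varphi(u)+\psi(v)\ge0$ on every edge $\{u,v\}$. Then $\varphi=0$ and $\psi=0$.*

*Proof.* (i) Each $X'\subseteq X$ has at least $|X'||Y|/|X|$ neighbors. Replace every node of $X$ by $|Y|$ copies and every node of $Y$ by $|X|$ copies. Hall's theorem gives a perfect matching. Assign to each original edge the number of its matched copies divided by $|Y|$.

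(ii) Let $F_1(t)$ be the fraction of $X$ on which $\varphi\le t$, and let $F_2(t)$ be the fraction of $Y$ on which $-\psi\le t$. No edge joins $\{\varphi\le t\}$ to $\{-\psi>t\}$. Hence $F_1(t)\le F_2(t)$, with equality only if the common value is $0$ or $1$. The means of $\varphi$ and $-\psi$ agree, so $\int(F_2-F_1)\,dt=0$. It follows that $F_1=F_2$, and that both take only the values $0$ and $1$. Thus $\varphi$ and $\psi$ are constant, and therefore zero. ∎

Let $T_k,T_l$ be disjoint towers with levels $V_k^i,V_l^i$, where $T_l$ is a tree. Define a bipartite graph $H_{kl}^i$ with parts $V_k^i$ and $V_l^i$ by joining $u$ to $v$ when $u$ is adjacent in $\mathcal G$ to a leaf of $T_l$ descending from $v$. A leaf counts as its own descendant.

**Theorem 3.3.** *Let $V$ be partitioned into towers $T_1,\dots,T_m$ of heights $h_1,\dots,h_m$, rooted at the leaders, where $T_2,\dots,T_m$ are trees. Suppose that, for all $k<l$, we have $h_l\le h_k\le h_l+1$ and the graphs $H_{kl}^i$, $0\le i\le h_l$, are well joined. Then*
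$$\gamma\le\sum_{k=1}^m(h_k+1).$$

*Proof.* Weight each tower as in Proposition 3.1, and give all other edges weight zero. Call these weights $w^0$, and put $L=L_{w^0}$. This matrix is block diagonal with one block per tower. Write $P_k$, $q_{k,i}$ and $\theta_{k,i}$ for the objects belonging to $T_k$.

Let $K(w)$ be the matrix with columns $L_w^te_k$, for $1\le k\le m$ and $0\le t\le h_k$. The range of $K(w^0)$ is spanned by the indicators of all the levels. Keeping the polynomials $P_k$ fixed, define
$$\Phi(w,c_1,\dots,c_m)=\big(P_k(L_w)e_k-K(w)c_k\big)_{k=1}^m\in(\mathbb R^V)^m .$$
Then $\Phi(w^0,0)=0$. At any zero of $\Phi$, the range of $K(w)$ contains each $L_w^{h_k+1}e_k$. It is then invariant and contains $e_1,\dots,e_m$. It therefore suffices to find a zero of $\Phi$ with all weights positive.

Let $J$ be the derivative of $\Phi$ at $(w^0,0)$. Let $\mathcal C$ be the cone of directions $(\omega,c)$ with $\omega_f\ge0$ on every non-tower edge. We claim that
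$$J\mathcal C=(\mathbb R^V)^m.\tag{5}$$
Otherwise this convex cone lies in a half-space, so some nonzero $y=(y_1,\dots,y_m)$ has nonnegative inner product with all of $J\mathcal C$. Since $c$ is unrestricted, each $y_k$ sums to zero on every level of every tower.

Put $Q_{k,u}=q_{k,i}$ if $u\in V_k^i$, and $Q_{k,u}=0$ if $u\notin T_k$. For an edge $f$ with $b_f=e_u-e_v$, equation (3) gives
$$\frac{\partial}{\partial w_f}P_k(L_w)e_k\Big|_{w^0}=\sum_{s,t\ge0}\pi_{k,s+t+1}L^sb_fb_f^TL^te_k=(Q_{k,u}-Q_{k,v})(L)\,b_f .$$
Consequently
$$\sigma_f:=\sum_{k=1}^m y_k^T(Q_{k,u}-Q_{k,v})(L)\,b_f\ \ge0\tag{6}$$
for every edge, with equality on tower edges. On a tower edge of $T_k$ only the $k$th term survives. Proposition 3.1 then shows that $y_k$ vanishes on $T_k$.

Now fix $k<l$. We show by induction on $i\le h_l$ that $y_k$ vanishes on $V_l^i$ and $y_l$ vanishes on $V_k^i$. Take an edge $\{u,v\}$ of $H_{kl}^i$. It comes from an edge $f=\{u,v'\}$ of $\mathcal G$, where $v'$ is a leaf descending from $v$. Since $y_k$ vanishes on $T_k$ and $y_l$ vanishes on $T_l$,
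$$\sigma_f=-y_k^Tq_{k,i}(L)e_{v'}-q_{l,0}\,y_l(u).$$
Here $q_{l,0}$ is a nonzero constant. The polynomial $q_{k,i}$ has degree $i$, so $q_{k,i}(L)e_{v'}$ is supported on $V_l^0\cup\dots\cup V_l^i$. Its part on $V_l^i$ is $\kappa e_v$, where $\kappa\ne0$ is the leading coefficient of $q_{k,i}$ times $(-1)^i\theta_{l,1}\cdots\theta_{l,i}$. The lower levels contribute nothing to $\sigma_f$, by induction. Thus (6) becomes
$$-q_{l,0}\,y_l(u)-\kappa\,y_k(v)\ge0$$
on every edge of $H_{kl}^i$, with constants that do not depend on the edge. Proposition 3.2(ii) completes the induction step.

If $h_k=h_l+1$, the root of $T_k$ remains. It forms a level by itself, so $y_l$ vanishes there too. We have shown that $y=0$, a contradiction. This proves (5).

Let $\zeta_1$ be the direction with all $\omega_f=1$ and $c=0$. By (5), some $\zeta_2\in\mathcal C$ satisfies $J\zeta_2=-J\zeta_1$. Then $\zeta=\zeta_1+\zeta_2$ lies in $\ker J$ and is at least $1$ on every non-tower edge. Since $J$ is surjective, the implicit function theorem gives a smooth curve of zeros of $\Phi$ leaving $(w^0,0)$ with velocity $\zeta$. For small positive values of its parameter, all weights are positive. ∎

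Note that the hypothesis of Theorem 3.3 is preserved when edges are added. The same bound therefore holds for every graph on $V$ that contains $\mathcal G$.

## IV. Attaining the Lower Bound in Random Networks

In this section we show that random graphs contain towers whose heights match the distance bound. We begin with the well-joined condition.

**Proposition 4.1.** *Let a random bipartite graph have parts of sizes $a,b$ with $b\le a\le n$. Suppose that its edges are independent and that each is absent with probability at most $e^{-\lambda/b}$, where $\lambda\ge4\log n$. Then it is well joined with probability at least $1-n^4e^{-\lambda/2}$.*

*Proof.* Consider subsets of the two parts of sizes $s,t\ge1$ with $s/a+t/b\ge1$, and put $z=st/b$. A given pair has no edge with probability at most $e^{-\lambda z}$.

If $t\ge b/2$, then $b-t\le s\le2z$. If $t<b/2$, then $s>a/2$, and both $a-s$ and $t$ are at most $at/b\le2z$. In either case $z\ge1/2$, and there are at most $n^{4z}$ pairs of these sizes. Summing over $(s,t)$ bounds the failure probability by $n^2e^{-(\lambda-4\log n)/2}$. ∎

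**Proposition 4.2.** *Let $0<\eta\le1/4$ and $\tau\ge\log n$, and let $D\ge2$ be an integer. Suppose that*
$$\eta^2d\ge64m\tau,\qquad \eta d\,\big((1-3\eta)d\big)^{D-1}\ge16n\tau.\tag{7}$$
*Then, with probability at least $1-e^{-\tau}$, the graph $G(n,p)$ is connected and satisfies the hypothesis of Theorem 3.3 with $\sum_k(h_k+1)\le mD+1$.*

*Proof.* We may assume that $G(n,p)$ contains the union of independent random graphs $G_1$ and $G_2$ with edge probabilities $(1-\eta)p$ and $\eta p$. Put
$$\beta=\lceil(1-3\eta)d\rceil\ge2,\qquad N_0=16\tau/(\eta p)>1.$$
By (7), $\beta^{D-1}\ge N_0$. Decreasing $D$ if necessary, assume also that $\beta^{D-2}<N_0$.

Consider the rooted tree of depth $D-1$ whose root has $\lceil N_0/\beta^{D-2}\rceil\in[2,\beta]$ children and whose other internal nodes have $\beta$ children. It has $N\in[N_0,2N_0]$ leaves and at most $2N$ nodes. By (7), $m$ copies of it use at most $4mN_0\le\eta n$ nodes.

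We grow disjoint copies in $G_1$ from the leaders, giving children to one node at a time. The pairs between the current node and the unused nodes have not been examined before. Its number of unused neighbors is therefore binomial, with mean between $(1-2\eta)d$ and $d$. This number is less than $\beta$ with probability at most $e^{-\eta^2d/2}\le e^{-32\tau}$.

Condition on the resulting trees, and let $R$ be the set of unused nodes. Then $|R|\ge N$. Append $R$ to the first tree as a new bottom level, so that $h_1=D$ and $h_l=D-1$ for $l\ge2$. By Proposition 3.2(i), this makes $T_1$ a tower if the bipartite graph between $R$ and the leaves of the first tree is well joined.

We apply Proposition 4.1 to this graph and to all the graphs $H_{kl}^i$, using only the edges of $G_2$ and taking $\lambda=\eta pN\ge16\tau$. In $H_{kl}^i$, the size $b=|V_l^i|$ is at most $|V_k^i|$, and each node of $V_l^i$ has $N/b$ descendant leaves. Its edges are thus independent, and each is absent with probability $(1-\eta p)^{N/b}\le e^{-\lambda/b}$. The same holds for the bottom layer of $T_1$, with $b=N$.

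There are at most $n^2$ bipartite graphs to consider. The total failure probability is at most $ne^{-32\tau}+n^6e^{-8\tau}\le e^{-\tau}$. Finally, the towers are connected and any two are joined by an edge, so the network is connected. ∎

Next we find long sequences that obey the rule.

**Proposition 4.3.** *Let $p\le1/2$ and $0<\eta\le1/4$, and let $D\ge2$ be an integer. Put $\Delta=(1+\eta)d$. If*
$$\eta^2d\ge64\log n,\qquad d^{D-1}\ge n^{1/3},\qquad m\Delta^{D-1}\le\tfrac1{10}n\log n,$$
*then $G(n,p)$ satisfies $\delta\ge mD+1$ whp.*

*Proof.* Since $d\ge1024\log n$, the graph is connected whp. Let $F^t$ be the set of nodes at distance exactly $t$ from the set of leaders. Let $F_k^t\subseteq F^t$ consist of those nodes whose distance to every leader other than $k$ exceeds $t$.

It suffices to show that each $F_k^{D-1}$ is nonempty and that some node is at distance at least $D$ from all leaders. Indeed, by the triangle inequality, a shortest path from $k$ to $F_k^{D-1}$ contains a node of $F_k^t$ for each $0\le t\le D-1$. List these $mD$ nodes in order of increasing $t$, and put the distant node last. Then (1) holds, with leader $k$ assigned to the node from $F_k^t$.

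Reveal the sets $F^t$ by breadth-first search. Once $F^t$ is known, the pairs between $F^t$ and the unreached nodes are still unexamined. Since $1-p\ge e^{-2p}$, each unreached node, independently of the others,

- enters $F^{t+1}$ with probability at most $p|F^t|$;
- enters $F_k^{t+1}$ with probability at least $p|F_k^t|e^{-2p|F^t|}$;
- stays unreached with probability at least $e^{-2p|F^t|}$.

The second bound counts the case in which the node has exactly one neighbor in $F^t$, and that neighbor lies in $F_k^t$.

We claim that whp
$$|F^t|\le m\Delta^t,\qquad |F_k^t|\ge(d/8)^t\qquad(0\le t\le D-2,\ 1\le k\le m).\tag{8}$$
This is clear for $t=0$. We have $m\Delta^{D-2}\le10^{-4}n$, so at least $n/2$ nodes are unreached as long as (8) holds. If (8) holds up to some $t\le D-3$, then $p|F^t|\le10^{-4}$. The conditional mean of $|F_k^{t+1}|$ is then at least $2(d/8)^{t+1}$, and that of $|F^{t+1}|$ is at most $dm\Delta^t$. By the Chernoff bounds, each inequality in (8) fails at $t+1$ with probability at most $n^{-21}$. A union bound proves the claim.

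At $t=D-2$ we have $e^{-2p|F^t|}\ge n^{-1/5}$. Since $d/8\ge d^{0.7}$, the conditional mean of $|F_k^{D-1}|$ is at least
$$(d/8)^{D-1}n^{-1/5}\ge n^{1/30}.$$
The mean number of nodes that stay unreached is at least $n^{4/5}/2$. For large $n$, each of these $m+1$ binomial variables is zero with probability at most $\exp(-n^{1/30})$. ∎

We can now prove the main result.

**Theorem 4.4.** *Consider $G(n,p)$ with $p\le1/2$, $d=np$ and $m$ leaders.*

*(i) Suppose that $d\ge m\log^3n$. Let $D$ be the least positive integer with $d^D\ge256\,D\,n\log n$. Then whp*
$$m(D-1)+1\le\delta\le\gamma\le mD+1.$$
*If in addition*
$$m\,d^{D-1}\le\tfrac1{16}n\log n,\tag{9}$$
*then whp*
$$\delta=\gamma=mD+1.$$

*(ii) Suppose that $1024\,m\log n\le d=n^{o(1)}$. Then whp both $\delta$ and $\gamma$ equal $(1+o(1))\,m\log n/\log d$.*

*Proof.* (i) We have $2\le D=O(\log n/\log\log n)$. Take $\eta=1/(4D)$ and $\tau=\log n$. For large $n$,
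$$\eta^2d\ge64m\log n,\qquad(1-3\eta)^{D-1}\ge\tfrac14,\qquad(1+\eta)^{D-1}\le e^{1/4}.$$
Thus (7) holds, and Theorem 3.3 gives $\gamma\le mD+1$ whp. Also $d^{D-1}\ge n^{1/2}$. Under (9), Proposition 4.3 therefore gives $\delta\ge mD+1$ whp, and Theorem 2.1 gives equality.

It remains to prove $\delta\ge m(D-1)+1$ without (9). If $D=2$, list the leaders and then any follower. If $D\ge3$, then $d^{D-2}\ge n^{1/3}$, and the minimality of $D$ gives
$$md^{D-2}\le256\,D\,mn\log n/d=o(n).$$
Hence Proposition 4.3 applies with $D-1$ in place of $D$.

(ii) Take $\eta=1/4$ and $\tau=\log n$, and put
$$D_+=\left\lceil\frac{\log(16n\log n)}{\log(d/4)}\right\rceil,\qquad D_-=\left\lfloor\frac{\log n}{\log(5d/4)}\right\rfloor.$$
Both are $(1+o(1))\log n/\log d$ and tend to infinity. Proposition 4.2 applies with $D_+$. Proposition 4.3 applies with $D_-$, because $d^{D_--1}=n^{1-o(1)}$ and $m(5d/4)^{D_--1}\le n$. Hence $mD_-+1\le\delta\le\gamma\le mD_++1$ whp. ∎

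**Corollary 4.5.** *Fix $0<\alpha<1$, and let $p=n^{\alpha-1}$ and $j=\lfloor1/\alpha\rfloor$. If $m\le\frac1{16}n^{1-\alpha j}\log n$, then whp*
$$\delta=\gamma=m(j+1)+1.$$
*If $m$ is fixed, then whp no other set of $m$ leaders has a larger value of $\gamma$.*

*Proof.* Since $\alpha j\le1<\alpha(j+1)$, Theorem 4.4(i) applies with $D=j+1$, and (9) holds. For fixed $m$, condition (7) also holds with $\eta=1/(4D)$ and $\tau=(m+1)\log n$. A union bound over the at most $n^m$ leader sets proves the last statement. ∎

Leader selection was proposed in [1] as an application of the bound. In the setting of Corollary 4.5 with fixed $m$, leaders chosen without looking at the graph already maximize $\gamma$ whp.

## V. Attaining the Lower Bound with Nearly Equal Weights

The weights given by Theorem 3.3 may have very different magnitudes. In this section we show that, for the uniformly random graph $G(n,1/2)$, a vanishing perturbation of the unit weights of [1] is enough.

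**Theorem 5.1.** *Let $m\le n^{1/5}$. Then whp $G(n,1/2)$ has weights $w$ such that*
$$\max_f|w_f-1|=O\big(m^2\sqrt{\log n/n}\big),\qquad\operatorname{rank}\Gamma_w\le2m+1.$$

*Proof.* Put $N=n-m$ and $\varepsilon=\sqrt{\log n/n}$. In this proof $u$ and $v$ range over the followers. Let $A$ be the adjacency matrix among the followers, and let $M$ be the follower block of the unit-weight Laplacian. Let $X$ be the $N\times m$ matrix with rows $x_v$, where $x_{vk}=1$ if $v$ is adjacent to leader $k$, and $x_{vk}=-1$ otherwise. Let $\Pi$ be the orthogonal projection onto the range of $[\,\mathbf 1\ X\,]$.

We change only the edges between followers, from $1$ to $1+\omega_{uv}$. Consider the span of $e_1,\dots,e_m$ and the columns of $[\,\mathbf 1\ X\,]$, extended by zero on the leaders. It has dimension at most $2m+1$. The images under $L_w$ of each $e_k$ and of the follower indicator already lie in it. It is therefore invariant if
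$$(I-\Pi)(M+L_\omega)X=0.\tag{10}$$

By Hoeffding's inequality and a union bound, whp all degrees are $N/2+O(n\varepsilon)$, and the following estimates hold entrywise and uniformly in $v$:
$$\frac2N\sum_uA_{uv}x_u=O(\varepsilon),\quad\frac2N\sum_uA_{uv}x_ux_u^T=I+O(\varepsilon),\quad\frac1N[\,\mathbf 1\ X\,]^T[\,\mathbf 1\ X\,]=I+O(\varepsilon).\tag{11}$$
Moreover, the symmetric random sign matrix $\Xi=2A-\mathbf 1\mathbf 1^T$ has operator norm $O(\sqrt n)$ whp [15].

For an $N\times m$ matrix $Z$, let $\|Z\|_\infty$ be its largest absolute entry, and let $\|Z\|_*$ be the largest root mean square of a column. Since $m\varepsilon\to0$, the last estimate in (11) gives $\Pi_{vv}\le4m/N$. Hence
$$\|(I-\Pi)Z\|_*\le\|Z\|_*,\qquad\|\Pi Z\|_\infty\le2\sqrt m\,\|Z\|_*.\tag{12}$$
The entries of $(M-\frac N2I)X$ are $O(n\varepsilon)$. Thus $R^0=(I-\Pi)MX$ satisfies $\|R^0\|_*=O(n\varepsilon)$ and $\|R^0\|_\infty=O(\sqrt m\,n\varepsilon)$.

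For an $N\times m$ matrix $R$ with rows $R_v$ and with $\Pi R=0$, set
$$\omega_{uv}=-\tfrac2N\,(R_u\cdot x_v+R_v\cdot x_u).$$
Since $\sum_uR_u=0$ and $\sum_uR_ux_u^T=0$, row $v$ of $L_\omega X$ equals
$$\frac2N\sum_uA_{uv}(R_v\cdot x_u)(x_u-x_v)+\frac1N\sum_u\Xi_{uv}(R_u\cdot x_v)(x_u-x_v).$$
By (11), each entry of the first term differs from the corresponding entry of $R_v$ by $O(\varepsilon)\sum_k|R_{vk}|$. Each column of the second term is a sum of $2m$ vectors. Each of these is obtained from a column of $R$ by applying $\Xi/N$ and diagonal sign matrices. The linear map $Z(R)=L_\omega X-R$ therefore satisfies
$$\|Z(R)\|_*=O(m\varepsilon)\|R\|_*,\qquad\|Z(R)\|_\infty\le O(m\varepsilon)\|R\|_\infty+2m\|R\|_*.\tag{13}$$

Equation (10) now reads
$$R=-R^0-(I-\Pi)Z(R).$$
By (12) and (13), its right side is a contraction in $\|\cdot\|_*$ on the space $\{R:\Pi R=0\}$. It has a solution with $\|R\|_*=O(n\varepsilon)$. The same equation then gives
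$$\|R\|_\infty\le O(mn\varepsilon)+o(1)\|R\|_\infty.$$
Hence $|\omega_{uv}|\le4m\|R\|_\infty/N=O(m^2\varepsilon)$. This tends to zero, so the weights are positive. ∎

Finally, we locate the number of leaders at which the distance bound stops being exact. In particular, condition (9) cannot be dropped from Theorem 4.4.

**Theorem 5.2.** *Fix $0<\xi<1$ and consider $G(n,1/2)$.*

*(i) If $m\le(1-\xi)\log_2n$, then whp $\delta=\gamma=2m+1$, and the weights of Theorem 5.1 attain this rank.*

*(ii) If $(1+\xi)\log_2n\le m=n^{o(1)}$, then whp $\delta<\gamma$.*

*Proof.* (i) Except with probability $2^m\exp(-(n-m)2^{-m})=o(1)$, every set of leaders is the set of leader neighbors of some follower. List the leaders, then for each $k$ a follower whose only leader neighbor is $k$, and then a follower with no leader neighbor. This sequence obeys (1) and has length $2m+1$. Theorems 2.1 and 5.1 finish the proof.

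(ii) Let $r=\lfloor(1+\xi)\log_2n\rfloor$. Consider a leader $k\le r$ and a set $S\subseteq\{1,\dots,r\}\setminus\{k\}$ with $|S|\le r/2$. Except with probability $r2^r\exp(-(n-m)2^{-r/2-1})=o(1)$, every such pair has a follower adjacent to $k$ and to no member of $S$.

For any positive weights, the follower parts of $L_we_1,\dots,L_we_r$ are then independent. Indeed, after a change of sign, a nontrivial relation among them would have a positive coefficient at some $k$, and negative coefficients on a set $S$ of size at most $r/2$. The relation would fail at the corresponding follower. Hence $\gamma\ge m+r$.

The graph has diameter two whp. Let $v_1,\dots,v_t$ be the followers, in order, in a sequence obeying (1). For $i<t$, the leader assigned to $v_i$ is adjacent to $v_i$ and to no later follower. These leaders are therefore distinct. Put
$$j=\lceil(\xi/4)\log_2n\rceil,\qquad s=\lceil(1+\xi/4)\log_2n\rceil.$$
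If $t\ge s+j$, there are $s$ leaders and $j$ followers with no edge between them. The probability that such sets exist is at most
$$n^jm^s2^{-js}\le n^{-\xi j/4}m^s=o(1).$$
Hence whp $\delta<m+s+j<m+r\le\gamma$. ∎

## VI. Conclusion

We have shown that the distance bound of [1] equals the smallest controllability rank over all positive weights for almost every network with a fixed number of leaders. The same holds in sparser random graphs, and with growing numbers of leaders, under the conditions of Theorem 4.4(i) including (9). The upper bound comes from a deterministic condition on a spanning subgraph, so it survives the addition of arbitrary edges. For uniformly random graphs with a fixed number of leaders, even a vanishing relative uncertainty in the weights reduces the guaranteed rank to $\delta$.

Three questions remain open. When (9) fails, Theorem 4.4(i) determines $\gamma$ only to within $m$. We have proved that nearly equal weights suffice only for $p=1/2$. Finally, our results on random graphs need an average degree of order at least $m\log n$, so they do not cover random networks of bounded degree.
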